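# Sharp Forms of Bruck's Inequality for Steepest Descent in Hilbert Space

Claude

*Autonomous unpublished manuscript*

Steepest descent for an even convex function satisfies $\|x(s)-x(t)\|^2\le 2(\|x(s)\|^2-\|x(t)\|^2)$ for $s\le t$. In infinite dimensions this is, up to arbitrarily small errors, the only relation between two points of a trajectory. If evenness is replaced by $\varphi(-ax)\le\varphi(x)$ on $L^2(0,1)$, where $a$ is a function with essential range $E\subset(0,1)$, the inequality survives on bounded sets in Hölder form. We determine the critical exponent. It is the value of an extremal problem for subharmonic functions, and it equals 1 exactly when $E$ has capacity zero. For a linear operator $T$ with $\|T\|<1$, the condition $\varphi(Tx)\le\varphi(x)$ forces strong convergence exactly when the essential spectrum of $T$ misses $[0,1)$.

## INTRODUCTION

Consider the method of steepest descent, $\dot x(t)\in-\partial\varphi(x(t))$, for a proper l.s.c. convex function $\varphi$ which attains its minimum on a real Hilbert space. Bruck [6] proved that every trajectory converges weakly. For even $\varphi$ he deduced strong convergence from the inequality

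$$\|x(s)-x(t)\|^2\le 2\bigl(\|x(s)\|^2-\|x(t)\|^2\bigr),\qquad s\le t. \tag{B}$$

Baillon [2] showed that strong convergence can fail without evenness; for related examples see Hundal [11] and Bauschke and Tung [3]. Gripenberg [9] and Okochi [13] obtained strong convergence under relaxed forms of evenness, of which the model is $\varphi(-\alpha x)\le\varphi(x)$ with a scalar $\alpha>0$. Our purpose is to find out, by constructing examples, how much more can be concluded from evenness and how far it can be relaxed.

We first describe all finite sequences which a trajectory of an even convex function can visit, approximately and in order, in infinite dimensions. For two points the only condition is (B). In particular, a trajectory which starts at $x_0$ can converge to a point arbitrarily near $-x_0/3$. The same construction gives the best constant in (B) under the scalar condition above, and for irreducible compact matrix groups acting on vector-valued functions. The nearest earlier result we know is that of Durand-Cartagena and Lemenant [8], who realize sufficiently smooth, strongly self-contracted curves in $\mathbb R^n$ as gradient trajectories. There the curve is given and no symmetry is imposed. Here the curve has to be found.

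Our main theorem concerns the condition $\varphi(-ax)\le\varphi(x)$ on $L^2(0,1)$, where the scalar has become a function $a$ with essential range $E\subset(0,1)$. An inequality like (B) then holds only if $E$ is finite. In general, for trajectories in the unit ball, its right side must be raised to a power $\theta$, and we determine the supremum $h(E)$ of the possible powers. This number measures how far a trajectory can move inside a thin spherical shell. It equals 1 if and only if $E$ has logarithmic capacity zero, and for $E=[\alpha,\frac12]$ it is of order $\alpha^{1/3}$ as $\alpha\to0$. When $h(E)<1$ we do not decide whether the supremum is attained.

Finally, let $T$ be any linear contraction whose essential spectrum does not contain 1. We show that $\varphi(Tx)\le\varphi(x)$ can replace evenness in Bruck's convergence theorem if and only if that spectrum misses $[0,1)$.

## 1. Attainable Sequences

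In what follows $H$ is a separable infinite-dimensional real Hilbert space. By $\mathcal T$ we denote a set of linear operators on $H$ of norm at most 1 which contains $I$ and is closed under multiplication. A function $\varphi$ is *admissible* if it is proper, l.s.c. and convex, attains its minimum, and satisfies $\varphi(Tx)\le\varphi(x)$ for all $x\in H$ and $T\in\mathcal T$. It is $C^{1,1}$ if it is finite and has a Lipschitz gradient.

An *admissible trajectory* is a solution of $\dot x\in-\partial\varphi(x)$ for an admissible $\varphi$. It is continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$, and $\varphi(x(t))$ is nonincreasing [5]. As in the proof of [6, Theorem 5], the subgradient inequality gives

$$(\dot x(s),\,x(s)-Tx(t))\le\varphi(Tx(t))-\varphi(x(s))\le0 \tag{1.1}$$

for almost every $s$, all $t\ge s$, and all $T\in\mathcal T$.

DEFINITION. A sequence $x_0,\dots,x_N$ in $H$ is *attainable* if for every $\eta>0$ there are an admissible trajectory and times $t_0\le\dots\le t_N$ such that $\|x(t_i)-x_i\|<\eta$ for all $i$.

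All our examples come from the next lemma. The use of rapidly decreasing weights, which make the terms of a sum act one after another, goes back to Baillon [2]. Nested convex sets are a familiar tool in the study of self-contracted curves [7].

LEMMA 1. *Let $(y_j)_{j\ge0}$ be a bounded sequence in $H$. Put*

$$\delta_j=\sup\{(y_{j-1}-y_j,\;Ty_k-y_j):k\ge j,\ T\in\mathcal T\},$$

*and suppose $\Delta=\sum_{j\ge1}\delta_j<\infty$. For each $\eta>0$ there are an admissible $C^{1,1}$ function and times $0=t_0<t_1<\cdots\to\infty$ such that the trajectory from $y_0$ satisfies*

$$\|x(t_j)-y_j\|\le(2\Delta)^{1/2}+\eta\qquad\text{for all } j.$$

*Proof.* Note that $\delta_j\ge0$. Let $R=\sup\|y_j\|$. For $j\ge1$ let $C_j$ be the closed convex hull of $\{Ty_k:k\ge j,\ T\in\mathcal T\}$, and let $P_j$ be the nearest-point projection onto $C_j$. These sets decrease, lie in the ball of radius $R$, and are mapped into themselves by $\mathcal T$. By weak compactness they have a common point.

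Put $u_0=y_0$, $u_j=P_ju_{j-1}$ and $d_j=u_j-y_j$. Since $u_j$ and $y_j$ belong to $C_j$,

$$(u_j-u_{j-1},d_j)\le0,\qquad (y_{j-1}-y_j,d_j)\le\delta_j.$$

Addition gives $(d_j-d_{j-1},d_j)\le\delta_j$, hence $\|d_j\|^2\le\|d_{j-1}\|^2+2\delta_j$. Thus $\|u_j-y_j\|^2\le2\Delta$.

Let $c_1=\frac12$. Given $c_j$, choose first $s_j\ge1$ and then $c_{j+1}\in(0,c_j/2]$ so that

$$2Re^{-c_js_j}\le2^{-j-1}\eta,\qquad 4Rc_{j+1}s_j\le2^{-j-1}\eta.$$

Set $t_j=s_1+\dots+s_j$ and

$$\varphi(x)=\tfrac12\sum_{j\ge1}c_j\operatorname{dist}(x,C_j)^2.$$

This function is convex and vanishes on $\bigcap C_j$, and its gradient $\sum c_j(I-P_j)$ is nonexpansive. It is admissible because $\operatorname{dist}(Tx,C_j)\le\|Tx-TP_jx\|\le\operatorname{dist}(x,C_j)$.

The curve $v(s)=u_j+e^{-c_js}(u_{j-1}-u_j)$, $s\ge0$, satisfies $P_jv(s)=u_j$ and lies in $C_i$ for every $i<j$. Therefore

$$\|\dot v+\operatorname{grad}\varphi(v)\|\le2R\sum_{i>j}c_i\le4Rc_{j+1}.$$

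Since the gradient is monotone,

$$\|x(t_j)-v(s_j)\|\le\|x(t_{j-1})-u_{j-1}\|+4Rc_{j+1}s_j.$$

Also $\|v(s_j)-u_j\|\le2Re^{-c_js_j}$. By induction $\|x(t_j)-u_j\|\le(1-2^{-j})\eta$. Q.E.D.

Given $x_0,\dots,x_N$, write $\xi_i=x_{i-1}-x_i$ and $\bar x_i=\frac12(x_{i-1}+x_i)$, and consider the conditions

$$(\xi_i,\;Tx_k-\bar x_i)\le0\qquad(1\le i\le k\le N), \tag{1.2}$$

$$(\xi_i,\;T\bar x_i-\bar x_i)\le0\qquad(1\le i\le N). \tag{1.3}$$

The first says that $\|x_i-Tx_k\|\le\|x_{i-1}-Tx_k\|$. For self-adjoint $T$ the second says that $(x_i-Tx_i,x_i)$ is nonincreasing in $i$.

THEOREM 1. (a) *An attainable sequence satisfies* (1.2) *for all $T\in\mathcal T$, and* (1.3) *for all self-adjoint $T\in\mathcal T$.*

(b) *Let $H=L^2(0,1;\mathbb R^d)$. Suppose that each $T\in\mathcal T$ commutes with multiplication by indicator functions, and that each orbit $\{Tx:T\in\mathcal T\}$ is precompact. Then every sequence which satisfies* (1.2) *and* (1.3) *for all $T\in\mathcal T$ is attainable. Moreover, one can take $\varphi$ to be $C^{1,1}$, with $t_0=0$, $x(0)=x_0$, and the weak limit of $x(t)$ within $\eta$ of $x_N$.*

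*Proof.* (a) By (1.1), $\|x(s)-Tx(t)\|$ is nonincreasing in $s\in[0,t]$. If $T$ is self-adjoint, (1.1) with $t=s$ shows that $(x(s)-Tx(s),x(s))$ is nonincreasing. The resulting inequalities are preserved under limits.

(b) We divide $(0,1)$ into many finely interlaced sets, and move from $x_{i-1}$ to $x_i$ on these sets at staggered times. The part of the function which is in motion is then, on average, at the midpoint $\bar x_i$.

Let $R=\max\|x_i\|$, and fix integers $L\ge2$ and $n\ge1$. For $1\le l\le L^2$ let $\chi_l$ be the indicator of the set of $\omega\in(0,1)$ for which the fractional part of $n\omega$ lies in $[(l-1)/L^2,l/L^2)$. As $n\to\infty$ we have $\chi_l\xi\rightharpoonup L^{-2}\xi$ for each $\xi\in H$.

Put $\psi(r)=\min\{1,\max\{0,r/L\}\}$. The $i$th *stage* consists of the points

$$\sum_l\chi_l\,\bigl(x_{i-1}-\psi(r-l+1)\,\xi_i\bigr),\qquad r=0,1,\dots,L^2+L-1.$$

It begins at $x_{i-1}$ and ends at $x_i$. Join the $N$ stages and then repeat $x_N$ indefinitely. This gives a sequence $y_j=\sum_l\chi_ly_{j,l}$, where the vectors $y_{j,l}$ have norm at most $R$ and range over a finite set independent of $n$.

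Suppose the step from $y_{j-1}$ to $y_j$ is the step from $r-1$ to $r$ in stage $i$. Let $W=\{l:1\le l\le L^2,\ r-L<l\le r\}$. For $k\ge j$,

$$(y_{j-1}-y_j,\;Ty_k-y_j)=L^{-1}\sum_{l\in W}(\chi_l\xi_i,\;Ty_{k,l}-y_{j,l}).$$

By precompactness of the orbits, this converges as $n\to\infty$, uniformly in $k$ and $T$, to

$$L^{-3}\sum_{l\in W}(\xi_i,\;Ty_{k,l}-y_{j,l}). \tag{1.4}$$

The quantity (1.4) never exceeds $4R^2L^{-2}$. We use this bound for the $2L-2$ steps of the stage at which $W$ has fewer than $L$ elements.

At every other step the mean of $y_{j,l}$ over $l\in W$ is $\bar x_i-\xi_i/(2L)$. The mean $z$ of $y_{k,l}$ over $W$ lies either on the segment $[\bar x_i,x_i]$ or in the convex hull of $x_i,\dots,x_N$. By (1.2) and (1.3), $(\xi_i,Tz-\bar x_i)\le0$. Hence (1.4) is at most $\|\xi_i\|^2/(2L^3)\le2R^2L^{-3}$. There are at most $L^2$ such steps in a stage.

After the last stage $\delta_j=0$. Consequently $\limsup_{n\to\infty}\Delta\le10NR^2/L$. Choose $L$ and then $n$ large, and apply Lemma 1. The assertion about the weak limit follows because $y_j=x_N$ for all large $j$. Q.E.D.

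COROLLARY 1. *A sequence $x_0,\dots,x_N$ is attainable for even convex functions if and only if*

$$\|x_i\pm x_k\|\le\|x_{i-1}\pm x_k\|\qquad(1\le i\le k\le N)$$

*for both signs. For $N=1$ this is exactly* (B). *The limits of the trajectories from $x_0$ of even convex $C^{1,1}$ functions form a dense subset of the closed ball with centre $x_0/3$ and radius $\frac23\|x_0\|$.*

*Proof.* Identify $H$ with $L^2(0,1)$ and take $\mathcal T=\{I,-I\}$. Adding the two instances of (1.2) gives $(\xi_i,\bar x_i)\ge0$, which implies (1.3). For $N=1$ the condition is $2\|x_1\|\le\|x_0+x_1\|$. After squaring, this is equivalent both to (B) and to $\|x_1-x_0/3\|\le\frac23\|x_0\|$. Q.E.D.

COROLLARY 2. *Let $K$ be the least constant which can replace* 2 *in* (B) *for all admissible trajectories.*

(a) *If $\mathcal T$ consists of the powers of $-\alpha I$, where $0<\alpha\le1$, then $K=1+1/\alpha$.*

(b) *If $\mathcal T$ is a nontrivial irreducible compact subgroup $G$ of $O(d)$, acting pointwise on $L^2(0,1;\mathbb R^d)$, then $K=1+1/\alpha$ with $\alpha=-d^{-1}\min_{g\in G}\operatorname{tr}g$.*

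*Proof.* In (b) we have $\alpha>0$, since the trace has mean zero on $G$. Take $g$ of least trace and average $\frac12(g+g^{-1})$ over its conjugates. The result is symmetric and commutes with $G$, so it is $-\alpha I$. Thus in both cases $-\alpha I$ is in the convex hull of $\mathcal T$. Condition (1.2) for this operator reads

$$\alpha\|x_0-x_1\|^2\le(1+\alpha)(\|x_0\|^2-\|x_1\|^2). \tag{1.5}$$

There is a unit vector $e$ with $-\alpha\le(Te,e)\le1$ for all $T\in\mathcal T$. In (a) any unit vector will do. In (b) take $e=d^{-1/2}(f_1,\dots,f_d)$ with orthonormal $f_i\in L^2(0,1)$, so that $(ge,e)=d^{-1}\operatorname{tr}g$. The pair $x_0=(1+2\alpha)e$, $x_1=-e$ satisfies (1.2) and (1.3), so it is attainable. It gives equality in (1.5). Q.E.D.

## 2. The Critical Exponent

In this section $H=L^2(0,1)$, and $a$ is a measurable function whose essential range $E$ is a compact subset of $(0,1)$. Put $\alpha=\min E$ and $\beta=\max E$. The set $\mathcal T$ consists of the powers of $x\mapsto-ax$, so the symmetry condition is

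$$\varphi(-ax)\le\varphi(x)\qquad\text{for all }x\in H.$$

We call $\theta\in(0,1]$ *valid* if there is a constant $C$ such that

$$\|x(s)-x(t)\|^2\le C\bigl(\|x(s)\|^2-\|x(t)\|^2\bigr)^\theta,\qquad s\le t, \tag{2.1}$$

for every admissible trajectory with $\|x(0)\|\le1$.

DEFINITION. Let $\mathcal W(E)$ be the class of subharmonic functions $w\le1$ in the open unit disc such that

$$w(-\lambda)\le\tfrac12w(\lambda)\qquad\text{for all }\lambda\in E.$$

Put $h(E)=\sup\{w(\alpha):w\in\mathcal W(E)\}$.

Observe that $\mathcal W(E)$ contains $w^+=\max(w,0)$ whenever it contains $w$.

THEOREM 2. *Let $0<\theta\le1$.*

(a) *If $\theta<h(E)$, then $\theta$ is valid.*

(b) *If $\theta>h(E)$, then $\theta$ is not valid.*

(c) *The exponent* 1 *is valid if and only if $E$ is finite.*

*The negative assertions remain true when only $C^{1,1}$ functions are allowed.*

For (a) we need power series with nonnegative coefficients and prescribed negative zeros. General approximation by polynomials with positive coefficients is treated by Bergweiler and Eremenko [4]. In our case a classical identity gives an explicit answer.

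LEMMA 2. *If $\tau_1,\dots,\tau_N\in(0,1)$, then the Taylor coefficients at* 0 *of*

$$\frac1{1-z^2}\prod_{i=1}^N\frac{z+\tau_i}{1+\tau_iz} \tag{2.2}$$

*are nonnegative.*

*Proof.* By continuity we may assume $\tau_1<\dots<\tau_N$. Littlewood's formula for the sum of the Schur functions over partitions with even parts [12, Section I.5, Example 5], multiplied by the Vandermonde determinant, states that

$$\sum\det\bigl(u_i^{\,n_k}\bigr)_{i,k=0}^N=\frac{\prod_{i<k}(u_k-u_i)}{\prod_{i\le k}(1-u_iu_k)}\qquad(|u_i|<1).$$

The sum is over all integers $0\le n_0<\dots<n_N$ with $n_k\equiv k\pmod2$, and it converges absolutely.

Put $u_0=-z$ and $u_i=\tau_i$ for $i\ge1$. The right side becomes a positive multiple of (2.2). Expand each determinant on the left along the row $i=0$. Its terms are $(-1)^k(-z)^{n_k}=z^{n_k}$ multiplied by generalized Vandermonde determinants in $\tau_1,\dots,\tau_N$, and these are positive. Q.E.D.

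*Proof of Theorem 2.* For $\xi,y\in H$ and $j\ge0$ put

$$m_j(\xi,y)=\int_0^1\Bigl[2(-a)^j\xi y+\tfrac12\bigl(a^j+(-a)^j\bigr)\xi^2\Bigr].$$

Consider the pair $x_0=y+\xi$, $x_1=y$, and write $D=\|x_0\|^2-\|x_1\|^2=m_0(\xi,y)$. For $T=(-a)^j$, condition (1.2) implies (1.3) when $j$ is odd, and (1.3) implies (1.2) when $j$ is even. By Theorem 1 the pair is therefore attainable if and only if

$$m_j(\xi,y)\le D\qquad\text{for all }j\ge0. \tag{2.3}$$

Letting $j\to\infty$ shows that $D\ge0$ for such a pair.

*Step 1: a sufficient condition.* If $F$ is a polynomial with nonnegative coefficients, (2.3) gives

$$\int_0^1\Bigl[2F(-a)\,\xi y+\tfrac12\bigl(F(a)+F(-a)\bigr)\xi^2\Bigr]\le F(1)D. \tag{2.4}$$

When $E$ is finite, the choice $F(z)=\prod_{\lambda\in E}(z+\lambda)$ yields $F(\alpha)\|\xi\|^2\le2F(1)D$. This proves the "if" part of (c).

For general $E$, suppose that $F$ has nonnegative coefficients and satisfies

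$$F(-\lambda)^2\le F(\lambda)\ \ (\lambda\in E),\qquad F(\alpha)\ge4,\qquad F(1)^\theta\le F(\alpha). \tag{2.5}$$

Then $|F(-a)|\le F(a)^{1/2}\le\frac12F(a)$, and the integrand in (2.4) is at least

$$\tfrac14F(a)\xi^2-2F(a)^{1/2}|\xi y|\ \ge\ \tfrac18F(a)\xi^2-8y^2.$$

The powers $F^n$, $n\ge1$, also satisfy (2.5). If $\|x_0\|\le1$, it follows that

$$F(1)^{n\theta}\|\xi\|^2\le8F(1)^nD+64.$$

This is trivially true for $n=0$ as well. If $D=0$ we conclude that $\xi=0$. Otherwise take the largest $n\ge0$ with $F(1)^nD\le1$, and obtain $\|\xi\|^2\le72\,F(1)^\theta D^\theta$. Thus (2.5) implies that $\theta$ is valid.

*Step 2: proof of* (a). Choose $w\in\mathcal W(E)$ with $w\ge0$ and $w(\alpha)>\theta$. Let $J\subset(-1,0)$ be a nondegenerate compact interval containing $-E$. The balayage of the nonnegative superharmonic function $1-w$ onto $J$ is the Green potential

$$U(z)=\int_Jg(z,\zeta)\,d\mu(\zeta),\qquad g(z,\zeta)=\log\Bigl|\frac{1-\zeta z}{z-\zeta}\Bigr|,$$

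of a finite positive measure $\mu$ on $J$. It satisfies $U\le1-w$ in the disc, with equality on $J$ because a segment is non-thin at each of its points [1, Chapters 5 and 7]. Hence $2U(-\lambda)-U(\lambda)\ge1$ on $E$, and $U(\alpha)<1-\theta$. After multiplying $\mu$ by a number slightly greater than 1 we have, for some $\eta>0$,

$$2U(-\lambda)-U(\lambda)\ge1+2\eta\ \ (\lambda\in E),\qquad U(\alpha)\le1-\theta-2\eta.$$

Take measures $\mu_n$ on $J$ which converge weak\* to $\mu$ and for which $n\mu_n$ is a finite sum of unit point masses. Let $U_n$ be their Green potentials. The kernel $2g(-\lambda,\zeta)-g(\lambda,\zeta)$ is l.s.c. and bounded below on the compact set $E\times J$, and $g(\alpha,\cdot)$ is continuous on $J$. So for large $n$,

$$2U_n(-\lambda)-U_n(\lambda)\ge1+\eta\ \ (\lambda\in E),\qquad U_n(\alpha)\le1-\theta-\eta. \tag{2.6}$$

Let $G_n$ be $e^n$ times the function (2.2) whose zeros are the point masses of $n\mu_n$. Thus $|G_n(z)|=e^{n(1-U_n(z))}/|1-z^2|$. By Lemma 2, and because the coefficients of a Blaschke product have modulus at most 1, the $j$th coefficient of $G_n$ lies in $[0,(j+1)e^n]$. By (2.6), for $\lambda\in E$,

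$$G_n(-\lambda)^2\le\frac{e^{-n\eta}}{1-\beta^2}\,G_n(\lambda),\qquad G_n(\lambda)\ge G_n(\alpha)\ge e^{n(\theta+\eta)}.$$

Let $F_n$ be the sum of the terms of $G_n$ of degree less than $n^2$. Then $F_n(1)\le n^4e^n$, and $F_n-G_n\to0$ uniformly on $[-\beta,\beta]$. Therefore $F_n$ satisfies (2.5) for large $n$. This proves (a).

*Step 3: a supply of trajectories.* Suppose from now on that (2.1) holds for admissible $C^{1,1}$ functions. By Theorem 1(b), $\|\xi\|^2\le CD^\theta$ for every pair which satisfies (2.3) and $\|x_0\|\le1$. Since (2.3) is homogeneous, the same holds in any fixed ball, with another constant.

In the product of $\mathbb R$ and the Banach space of real null sequences, let $\mathcal K$ be the convex hull of the points

$$\Phi(\lambda,t)=\Bigl(t^2,\ \bigl(2t(-\lambda)^j+\tfrac12t^2(\lambda^j+(-\lambda)^j)\bigr)_{j\ge0}\Bigr),\qquad\lambda\in E,\ |t|\le1.$$

We claim that there is a constant $C_1>0$ such that

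$$q\le C_1\|m\|_\infty^\theta\qquad\text{for all }(q,m)\in\mathcal K. \tag{2.7}$$

Write $(q,m)$ as a convex combination $\sum_{i=1}^kp_i\Phi(\lambda_i,t_i)$, and let $\eta>0$. Since Lebesgue measure has no atoms, there are unit vectors $e_0,\dots,e_k$ carried by disjoint sets, with $|a-\lambda_i|<\eta$ on the set carrying $e_i$ for $i\ge1$. Put

$$y=\sum_{i\ge1}p_i^{1/2}e_i,\qquad \xi'=\sum_{i\ge1}p_i^{1/2}t_ie_i,\qquad \gamma=\sup_j|m_j(\xi',y)|.$$

Then $\|\xi'\|^2=q$ and $\gamma\le3$. Moreover $\gamma\to\|m\|_\infty$ as $\eta\to0$, because $\sup_jj\beta^{j-1}<\infty$.

Let $\xi=\xi'+re_0$, where $r^2=2\gamma/(1-\beta^2)$. For $j\ge1$,

$$m_j(\xi,y)\le\gamma+\beta^2r^2=r^2-\gamma\le m_0(\xi,y).$$

So (2.3) holds. Also $D\le3\gamma/(1-\beta^2)$ and $\|y+\xi\|^2\le4+6/(1-\beta^2)$. Consequently $q\le\|\xi\|^2\le C_1\gamma^\theta$, where $C_1$ depends only on $C$, $\theta$ and $\beta$. Letting $\eta\to0$ proves (2.7).

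*Step 4: proof of* (b) *and of the rest of* (c). Let $\delta\in(0,1)$ be so small that $\varepsilon=C_1\delta^\theta\le\frac12$. By (2.7), $\mathcal K$ does not meet the open convex set

$$O=\{(q,m):q>\varepsilon,\ \|m\|_\infty<\delta\}.$$

The Hahn–Banach theorem provides a nonzero functional $\ell(q,m)=cq-\sum s_jm_j$, with $s\in\ell^1$, such that $\sup_{\mathcal K}\ell\le\inf_O\ell$. Necessarily $c\ge0$, and the infimum is $c\varepsilon-\delta\|s\|_1$. Since $0\in\mathcal K$, we have $\delta\|s\|_1\le c\varepsilon$. Thus $c>0$, and we may take $c=1$.

The function $f(z)=\sum s_jz^j$ is analytic in the unit disc, with $|f|\le\varepsilon/\delta$. The inequality $\ell(\Phi(\lambda,t))\le\varepsilon$ reads

$$t^2-2tf(-\lambda)-\tfrac12t^2\bigl(f(\lambda)+f(-\lambda)\bigr)\le\varepsilon.$$

Both signs of $t$ are allowed, so

$$t^2+\tfrac32t\,|f(-\lambda)|\le\varepsilon+\tfrac12t^2f(\lambda)\qquad(0\le t\le1,\ \lambda\in E).$$

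Taking first $t=1$ and then $t=(\varepsilon/f(\lambda))^{1/2}$, we find

$$f(\lambda)\ge1,\qquad f(-\lambda)^2\le\varepsilon f(\lambda)\qquad(\lambda\in E). \tag{2.8}$$

It follows that $w=\log|f/\varepsilon|\big/\log(1/\delta)$ belongs to $\mathcal W(E)$, and that

$$h(E)\ge w(\alpha)\ge\frac{\log(1/\varepsilon)}{\log(1/\delta)}.$$

As $\delta\to0$ the right side tends to $\theta$. Hence $\theta\le h(E)$, which proves (b).

If $\theta=1$, then $|f|\le C_1$ for every $\delta$. Along some sequence $\delta\to0$ the functions $f$ converge locally uniformly. By (2.8) the limit is at least 1 on $E$ and vanishes on the compact set $-E$. So $E$ is finite. Q.E.D.

It remains to estimate $h(E)$. Let $\omega$ be the harmonic measure of $-E$ at the point $\alpha$, relative to the unit disc with $-E$ removed. Equivalently, $1-\omega$ is the supremum of $u(\alpha)$ over subharmonic functions $u\le1$ in the disc with $u\le0$ on $-E$. It is classical that $\omega=0$ if and only if $E$ has logarithmic capacity zero [1].

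THEOREM 3. (a) *We have $1-\omega\le h(E)\le1-\frac12\omega$. Thus every exponent $\theta<1$ is valid if and only if $E$ has logarithmic capacity zero.*

(b) *Always $h(E)\ge\alpha^{1/3}$. If $E$ is a nondegenerate interval $[\alpha,\beta]$, then $h(E)\le4(2\alpha/\beta)^{1/3}$.*

*Proof.* (a) If $u$ competes in the description of $1-\omega$, then $u^+\in\mathcal W(E)$. If $w\in\mathcal W(E)$, then $2w-1$ competes in that description. The last assertion now follows from Theorem 2.

(b) With the principal branch, $\operatorname{Re}z^{1/3}$ is the greatest of the real parts of the three cube roots of $z$, and is subharmonic. Since $\cos(\pi/3)=\frac12$, it belongs to $\mathcal W(E)$. This gives the lower bound.

Now let $E=[\alpha,\beta]$ and $c>(2\alpha)^{1/3}$. The function $V(z)=\operatorname{Re}(z+\alpha)^{1/3}+c$ is continuous and positive, and is harmonic off $(-\infty,-\alpha]$. By subadditivity of the cube root,

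$$V(-\lambda)>\tfrac12V(\lambda)\ \ (\lambda\in E),\qquad V(z)\ge\tfrac12\beta^{1/3}\ \ (|z|=\beta).$$

Given $w\in\mathcal W(E)$ with $w(\alpha)>0$, let $\kappa>0$ be the maximum of $w/V$ on $|z|\le\beta$. By the maximum principle, $w-\kappa V$ vanishes somewhere on $-E$ or on the circle $|z|=\beta$. The first case is impossible, since

$$w(-\lambda)\le\tfrac12w(\lambda)\le\tfrac12\kappa V(\lambda)<\kappa V(-\lambda).$$

Hence $\kappa\le2\beta^{-1/3}$, and $w(\alpha)\le2\beta^{-1/3}\bigl((2\alpha)^{1/3}+c\bigr)$. Let $c$ decrease to $(2\alpha)^{1/3}$. Q.E.D.

*Remark.* The condition defining $\mathcal W(E)$ is of the kind met in the $\cos\pi\rho$ theorem, here with $\rho=\frac13$. The comparison in (b) is modelled on that theory; see [10].

Theorem 2 concerns the norm of $H$, in which the descent is performed. Condition (2.3) with $j=1$ also gives $(a\xi,\xi)\le Q(x_0)-Q(x_1)$, where $Q(x)=((1+a)x,x)$. So the exponent 1 can be recovered by using on the right side a different norm, which depends on $a$.

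## 3. Strong Convergence

By Theorem 3(b) the critical exponent can tend to zero as $E$ approaches the origin. When $E$ reaches the origin, strong convergence itself is lost. This is a special case of a result which requires no self-adjointness.

Let $T$ be a linear operator on $H$ with $\|T\|\le1$, and let $\mathcal T$ consist of its powers. We write $\sigma_e(T)$ for the spectrum of the complexification of $T$ modulo compact operators.

THEOREM 4. (a) *If $\sigma_e(T)$ does not meet $[0,1]$, then every admissible trajectory converges strongly.*

(b) *If $\sigma_e(T)$ meets $[0,1)$, then some admissible $C^{1,1}$ function has a trajectory which does not converge strongly.*

*Proof.* (a) By [6, Theorem 4], $x(t)$ converges weakly to a minimum point $x^*$. Put $y(t)=x(t)-x^*$. Then $\|y(t)\|$ decreases to some $\rho\ge0$. Fix a free ultrafilter on the positive integers, and let $\Lambda(A)$ be the limit of $(Ay(n),y(n))$ along it. The functional $\Lambda$ vanishes on compact operators, so it defines a bounded functional on the Calkin algebra of the complexified space.

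By (1.2), for $s\le t$ and $j\ge0$,

$$2\bigl(y(s)-y(t),\;T^jy(t)+T^jx^*-x^*\bigr)\le\|y(s)\|^2-\|y(t)\|^2.$$

Let $t\to\infty$ along the ultrafilter, and then let $s\to\infty$. We obtain $\Lambda(T^j)\ge0$.

Consider $\Psi(z)=\Lambda((I-zT)^{-1})$, the inverse being taken in the Calkin algebra. It is analytic in a neighbourhood of $[0,\infty)$, and its Taylor coefficients $\Lambda(T^j)$ are nonnegative. By Pringsheim's theorem, a finite radius of convergence would be a singular point on the positive axis. So the series converges everywhere, and $\Psi(r)\ge\Psi(0)=\rho^2$ for all $r>0$. But $\Psi(r)\to0$ as $r\to\infty$, because $T$ is invertible in the Calkin algebra. Thus $\rho=0$.

(b) Let $\lambda\in\sigma_e(T)\cap[0,1)$. Since $T-\lambda I$ is not Fredholm, there is an orthonormal sequence $(e_n)$ in $H$ such that $(A-\lambda I)e_n\to0$, where $A$ is either $T$ or $T^*$. For all $i\ge0$,

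$$\|(A^i-\lambda^iI)e_n\|\le(1-\lambda)^{-1}\|(A-\lambda I)e_n\|.$$

Put $\varepsilon_n=2^{-n}/160$. After passing to a subsequence we have

$$|(T^ie_k,e_l)-\lambda^i(e_k,e_l)|\le\varepsilon_n\qquad(i\ge0,\ k,l\ge n). \tag{3.1}$$

As in Hundal's example [11], join $e_n$ to $e_{n+1}$ by a quarter of a great circle. Divide this arc into equal parts of length $b_n\le\varepsilon_n$. Let $(y_j)$ list the division points of all the arcs in order.

If $y_{j-1}$ and $y_j$ lie on the $n$th arc and $k\ge j$, then $(y_{j-1}-y_j,y_k)\le0$. Each of the two vectors in this inner product has at most two nonzero coordinates, so (3.1) gives

$$(y_{j-1}-y_j,T^iy_k)\le2\varepsilon_nb_n.$$

Also $(y_j-y_{j-1},y_j)=1-\cos b_n\le\varepsilon_nb_n$. In the notation of Lemma 1, therefore, $\delta_j\le3\varepsilon_nb_n$ and

$$\Delta\le\tfrac{3\pi}2\sum_{n\ge1}\varepsilon_n\le\tfrac1{32}.$$

That lemma, with $\eta=\frac14$, gives a trajectory which passes within $\frac12$ of each $e_n$, at times tending to infinity. Since $\|e_n-e_{n+1}\|=\sqrt2$, it does not converge strongly. Q.E.D.

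*Remark.* When $\sigma_e(T)$ meets $[0,1]$ only at 1, the essential spectrum does not decide the question. For $T=I$, strong convergence fails by [2]. On the other hand, let $T$ be a direct sum of plane rotations through angles $\vartheta_n\to0$, where $\pi,\vartheta_1,\vartheta_2,\dots$ are rationally independent. Again $\sigma_e(T)=\{1\}$. By Kronecker's theorem some sequence of powers of $T$ converges strongly to $-I$. Lower semicontinuity then makes every admissible function even, and Bruck's theorem applies.

## REFERENCES

1. D. H. ARMITAGE AND S. J. GARDINER, "Classical Potential Theory," Springer, London, 2001.
2. J.-B. BAILLON, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, *J. Functional Analysis* **28** (1978), 369–376.
3. H. H. BAUSCHKE AND TRAN THANH TUNG, A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829 (2026).
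4. W. BERGWEILER AND A. EREMENKO, Distribution of zeros of polynomials with positive coefficients, *Ann. Acad. Sci. Fenn. Math.* **40** (2015), 375–383.
5. H. BRÉZIS, "Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert," North-Holland, Amsterdam, 1973.
6. R. E. BRUCK, JR., Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, *J. Functional Analysis* **18** (1975), 15–26.
7. A. DANIILIDIS, G. DAVID, E. DURAND-CARTAGENA, AND A. LEMENANT, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.* **25** (2015), 1211–1239.
8. E. DURAND-CARTAGENA AND A. LEMENANT, Self-contracted curves are gradient flows of convex functions, *Proc. Amer. Math. Soc.* **147** (2019), 2517–2531.
9. G. GRIPENBERG, On the asymptotic behaviour of nonlinear contraction semigroups, *Math. Scand.* **44** (1979), 385–397.
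10. U. HELLSTEN, B. KJELLBERG, AND F. NORSTAD, Subharmonic functions in a circle, *Ark. Mat.* **8** (1970), 185–193.
11. H. S. HUNDAL, An alternating projection that does not converge in norm, *Nonlinear Anal.* **57** (2004), 35–61.
12. I. G. MACDONALD, "Symmetric Functions and Hall Polynomials," 2nd ed., Oxford Univ. Press, Oxford, 1995.
13. H. OKOCHI, A note on asymptotic strong convergence of nonlinear contraction semigroups, *Proc. Japan Acad. Ser. A* **56** (1980), 83–84.
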